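# WHEN DO RISK-EFFICIENT SEQUENTIAL SIMULATION ESTIMATORS EXIST?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider estimating a steady-state mean under squared error loss and a linear sampling cost. The output is assumed to be second-order stationary with short memory, and to admit a strong approximation whose variance parameter $\sigma^2$ is the sum of the autocovariances. We ask whether any one procedure attains the optimal fixed-sample risk, asymptotically, on all such processes with $\sigma$ in a given set $\Sigma\subseteq(0,\infty)$. For strictly stationary output, one exists if and only if $\inf\Sigma>0$. It is a two-stage rule that confirms its variance estimate on the last observations of the run. For second-order stationary output, one exists if and only if a Rademacher–Menshov constant of $\Sigma$ is finite, which fails for every nondegenerate interval. On such an interval bounded away from zero, an $L^2\log^rL$ bound on standardized batch sums restores existence exactly when $r>2$. In each negative case, every procedure that is efficient for independent normal data has an unbounded risk ratio on some white noise in the class.

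## 1 INTRODUCTION

Let $\{Y_j,j\in\mathbb Z\}$ be simulation output with steady-state mean $\mu$, and write $S_n:=\sum_{j=1}^nY_j$ and $\bar Y_n:=S_n/n$. For each cost $c>0$, a *procedure* specifies a stopping time $T$ for $Y_1,Y_2,\ldots$ and an estimator $\hat\mu$ computed from the data seen by time $T$. Both may be randomized. The risk is $A\,\mathbb E[(\hat\mu-\mu)^2]+c\,\mathbb E[T]$. Dividing by $\sqrt{Ac}$ and setting $N:=\sqrt{A/c}$ gives

$$\mathcal R_N:=\mathbb E\left[N(\hat\mu-\mu)^2+T/N\right].$$

We work under the hypotheses of Pasupathy and Yeh (2020). The first is that, for a standard Brownian motion $B$ and some $\lambda\in(0,1/2]$,

$$S_n-n\mu=\sigma B(n)+O(n^{1/2-\lambda})\quad\text{a.s.}\tag{SA}$$

The other two concern second moments.

**A.1** The process is second-order stationary, with mean $\mu$ and autocovariance function $\gamma$.

**A.2** $\sum_h|h\gamma(h)|<\infty$, and the time-averaged variance constant (TAVC) in (SA) satisfies $\sigma^2=\sum_h\gamma(h)>0$.

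If $\gamma$ were known, the best fixed sample size would be about $\sigma N$ and would give $\mathcal R_N\to2\sigma$. A procedure is *risk efficient* on a class if $\mathcal R_N\to2\sigma$ for each fixed process in the class. No uniformity is required.

Risk efficiency was introduced for normal data by Robbins (1959) and Starr (1966). Ghosh and Mukhopadhyay (1979) and Chow and Yu (1981) established it for independent and identically distributed (iid) data, the latter with moments of order $2+\delta$. Sriram (1987) and Fakhre-Zakeri and Lee (1992) treated autoregressive and linear processes, and Lai (1996) gave general sufficient conditions for the required uniform integrability. Pasupathy and Yeh (2020, Theorem 4) state, with a proof sketch, that a batch means rule is risk efficient under the hypotheses above.

These are all sufficiency results. We ask instead when the hypotheses allow *any* risk-efficient procedure. The question is delicate because (SA) describes typical paths, whereas risk is sensitive to rare ones, and rare paths are constrained only through covariances. The coverage of sequential confidence intervals (Glynn and Whitt 1992; Blanchet, Glynn, and Yang 2026) does not have this difficulty.

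For nonempty $\Sigma\subseteq(0,\infty)$, let $\mathcal W(\Sigma)$ be the class of processes satisfying (SA), A.1 and A.2 with $\mu\in\mathbb R$ and $\sigma\in\Sigma$. Let $\mathcal S(\Sigma)$ consist of its strictly stationary members. Define the standardized batch sums

$$Z_{n,u}:=u^{-1/2}\sum_{j=n-u+1}^n(Y_j-\mu),\qquad Z_n:=Z_{n,n},$$

and let $\mathcal W_r(\Sigma)$ consist of the members of $\mathcal W(\Sigma)$ with $\sup_{n\ge u\ge1}\mathbb E[Z_{n,u}^2\log^r(e+|Z_{n,u}|)]<\infty$. We prove the following.

| Class | A risk-efficient procedure exists if and only if | Theorems |
|---|---|---|
| $\mathcal S(\Sigma)$ | $\inf\Sigma>0$ | 1, 2 |
| $\mathcal W(\Sigma)$ | the constant $M(\Sigma)$ in (4) is finite | 3 |
| $\mathcal W_r(\Sigma)$, where $\inf\Sigma>0$ and $\Sigma$ contains a nondegenerate interval | $r>2$ | 4 |

Taking $\Sigma=(0,\infty)$ shows that Theorem 4 of Pasupathy and Yeh (2020) needs further hypotheses, and that changing the stopping rule or the estimator cannot remove this need. Theorem 1 supplies such hypotheses for a new rule. Our negative results differ from those in the tradition of Bahadur and Savage (1956), which rule out guarantees that are uniform over a class. Here a single fixed process defeats the procedure.

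## 2 A CRITERION FOR RISK EFFICIENCY

Replacing $N$ by $\lceil N\rceil$ changes $\mathcal R_N$ by a factor $1+O(1/N)$, so we take $N$ to be a large integer. Let $X_N$ be the piecewise linear process with $X_N(n/N)=(S_n-n\mu)/\sqrt N$. By (SA), $X_N\Rightarrow\sigma B$ in $C[0,\infty)$. By A.1 and A.2, $\mathbb E[X_N(t)^2]\to\sigma^2t$. Hence $\{X_N(t)^2\}_N$ is uniformly integrable for each fixed $t$. In particular,

$$\omega(x):=\sup_n\mathbb E[Z_n^2;|Z_n|>x]\to0\quad\text{as }x\to\infty.$$

With $\Gamma:=\sum_h|\gamma(h)|$, we also have

$$\operatorname{var}\Big(\sum_jw_jY_j\Big)\le\Gamma\sum_jw_j^2.\tag{1}$$

To estimate the TAVC, set $k:=\lceil\log N\rceil$, $m:=\lceil\sqrt N\rceil$ and $n_0:=km$. Let $\hat\sigma[n]$ be the sample standard deviation of $Z_{n-im,m}$, $i=0,\ldots,k-1$. The unknown $\mu$ cancels, so this is the non-overlapping batch means estimator formed from the $n_0$ observations ending at time $n$. Write $\hat\sigma:=\hat\sigma[n_0]$ for the pilot estimate. By (SA), its $k$ batch sums differ from iid normal variables with variance $\sigma^2$ by $O(k^{1/2}m^{-\lambda})$, uniformly and almost surely. Together with (1), this gives

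$$\hat\sigma=\sigma+O_p(k^{-1/2}),\qquad\mathbb E[\hat\sigma^2]\le2\Gamma.\tag{2}$$

Knowledge of $\lambda$ is not needed. All our procedures return $\bar Y_T$, and we write $L_N:=N(\bar Y_T-\mu)^2$.

**Lemma 1** Assume (SA), A.1 and A.2. Suppose that $T/N\to\sigma$ in probability, that $T/N\le C(1+\hat\sigma)$ for a constant $C$, and that

$$\mathbb E[L_N;E_N]\to0\quad\text{for all events }E_N\text{ with }\mathbb P(E_N)\to0.\tag{3}$$

Then the procedure $(T,\bar Y_T)$ has $\mathcal R_N\to2\sigma$.

*Proof.* By (2), $T/N$ is bounded in $L^2$, so $\mathbb E[T/N]\to\sigma$. Also $L_N=(N/T)^2X_N(T/N)^2\Rightarrow B(\sigma)^2$. Choose $x_N\to\infty$ slowly enough that $\mathbb E[L_N\wedge x_N]\to\sigma$, and apply (3) with $E_N=\{L_N>x_N\}$. □

## 3 PROPOSED SEQUENTIAL ESTIMATOR

Condition (3) is usually obtained from a maximal inequality, which our hypotheses do not provide. We avoid it by making the run length nearly recoverable from the *end* of the run.

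Fix a floor $a>0$ and define

$$\delta:=k^{-1/4},\qquad d:=\lceil\delta N\rceil,\qquad I[n]:=\lceil\max(\hat\sigma[n],a)/\delta\rceil.$$

The *confirmed two-stage rule* is as follows.

1. Collect $n_0$ observations and compute $I:=I[n_0]$.
2. Continue to time $Id$, and compute $I[Id]$ from the last $n_0$ observations.
3. If $|I[Id]-I|\le1$, stop at $T=Id$. Otherwise let $T$ be the smallest power of two that is at least $Id$. Return $\bar Y_T$.

The next lemma is a double-counting argument in the spirit of the mass-transport principle (Häggström 1997).

**Lemma 2** Let the process belong to $\mathcal S((0,\infty))$. For all $a',x>0$ and every event $E\subseteq\{T\ge a'N\}$, the confirmed two-stage rule satisfies

$$\mathbb E[L_N;E]\le\frac{58}{a'}\left(x^2\,\mathbb P(E)+\omega(x)\right).$$

*Proof.* Put $\eta:=x^2\mathbb P(E)+\omega(x)$, so that $\mathbb E[Z_n^2;E]\le\eta$ for every $n$. Let $K$ be the event that the check in step 3 succeeds, and let $f(z):=z^2\mathbb I\{|z|>x\}$. For fixed $u\ge1$, strict stationarity gives

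$$\begin{aligned}\mathbb E[f(Z_{T,u});K]&\le\sum_{i\ge1}\mathbb E\big[f(Z_{id,u});\,|I[id]-i|\le1\big]\\&=\sum_{i\ge1}\mathbb E\big[f(Z_{0,u});\,|I[0]-i|\le1\big]\le3\,\omega(x).\end{aligned}$$

The last step holds because at most three indices lie within one of $I[0]$. Therefore $\mathbb E[Z_{T,u}^2;E\cap K]\le3\eta$.

Let $b$ be the power of two with $b\le T<2b$, and set $Z_0:=0$. For $1\le u\le b$,

$$(S_T-T\mu)^2\le4bZ_{T-u}^2+2bZ_{T,u}^2.$$

Average over $u$ and then sum over the possible values of $b$. On $E$ this yields

$$L_N\le\sum_{b=2^l>a'N/2}\frac N{b^2}\Big(4\sum_{v<2b}Z_v^2+2\sum_{u\le b}Z_{T,u}^2\Big).$$

It follows that $\mathbb E[L_N;E\cap K]\le14\eta\sum_bN/b\le56\eta/a'$.

On $E\setminus K$, the time $T$ is a power of two, so $L_N\le\sum_{b=2^l\ge a'N}(N/b)Z_b^2$. This contributes at most $2\eta/a'$. □

Let $\alpha(n)$ denote the strong mixing coefficients of the process.

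**Theorem 1** The confirmed two-stage rule has the following properties.

(i) If $a=\inf\Sigma>0$, it is risk efficient on $\mathcal S(\Sigma)$.

(ii) Let $\rho$ be any given positive function decreasing to zero. There are floors $a=a_N\to0$, depending only on $\rho$, for which the rule is risk efficient on all processes in $\mathcal S((0,\infty))$ with $\alpha(n)=O(\rho(n))$ and $\omega(x)=O(\rho(x))$.

Part (i) assumes no mixing, no ergodicity and no higher moments. In part (ii), $\rho$ may decay as slowly as one likes.

*Proof.* In both parts $a\le\sigma$ for large $N$. By construction,

$$\max(\hat\sigma,a)\le T/N\le4(\hat\sigma+a+1).$$

Let $i_0:=\lceil\sigma/\delta-1/2\rceil$. If $|\hat\sigma[n]-\sigma|<\delta/2$, then $I[n]\in\{i_0,i_0+1\}$. By (2) and stationarity, this holds at all three deterministic times $n_0$, $i_0d$ and $(i_0+1)d$ with probability tending to one. The check then succeeds, so $T/N\to\sigma$ in probability. It remains to verify (3).

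For (i), apply Lemma 2 with $a'=a$ and $E=E_N$. Let $N\to\infty$ and then $x\to\infty$.

For (ii), put $\pi_N:=1/k+\rho(m)$. We first show that $\mathbb P(\hat\sigma<\sigma/2)=O(\pi_N)$. By the central limit theorem, there is a constant $H$ with $\mathbb E[Z_m^2\wedge H]\ge3\sigma^2/4$ for large $m$. Moreover,

$$\hat\sigma^2\ge\frac1k\sum_{i=1}^k(Z_{im,m}^2\wedge H)-\frac{Z_{n_0}^2}k.$$

Non-adjacent summands have covariance at most $4H^2\alpha(m)$ (Ibragimov 1962). By Chebyshev's inequality, the average falls below $\sigma^2/2$ with probability $O(\pi_N)$. By Markov's inequality, the subtracted term exceeds $\sigma^2/4$ with probability $O(1/k)$. This proves the claim.

Now take $x_N:=\pi_N^{-1/4}$ and $a_N:=(\pi_N^{1/2}+\rho(x_N))^{1/2}$. Lemma 2 with $a'=a_N$ and $x=x_N$ gives

$$\mathbb E[L_N;\hat\sigma<\sigma/2]=O(a_N)\to0.$$

On $E_N\cap\{\hat\sigma\ge\sigma/2\}$, argue as in (i) with $a'=\sigma/2$. □

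## 4 NECESSITY OF A LOWER BOUND ON THE TAVC

### 4.1 What Efficiency for Normal Data Forces

Call a procedure *normal efficient* on $\Sigma$ if it is risk efficient for iid normal data with any mean and any standard deviation in $\Sigma$. A risk-efficient procedure on any class in our table must have this property.

We show that such a procedure follows the sample mean even after the data are perturbed by a drift of bounded energy. The proof combines the Bayes argument of Wolfowitz (1950) with contiguity. The conclusion is a sequential relative of the asymptotic linearity of efficient estimators (Hájek 1972). From now on, $\xi_i$ denotes iid standard normal variables, independent of the other ingredients of each construction.

**Lemma 3** Let a procedure be normal efficient on a countable set $\Sigma_0$. There are $\mu\in\mathbb R$ and an infinite set $\mathcal N$ of integers with the following property. Let $s\in\Sigma_0$ and

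$$Y_i=\mu+s\xi_i+d_{N,i},\qquad1\le i\le2sN,$$

where the $d_{N,i}$ are constants satisfying

$$\sup_N\sum_id_{N,i}^2<\infty,\qquad\frac{\sqrt N}{\lfloor sN\rfloor}\sum_{i\le sN}d_{N,i}\to h.$$

Then

$$\liminf_{N\in\mathcal N}\mathbb E\big[N(\hat\mu-\mu)^2;\,T\le2sN\big]\ge h^2.$$

*Proof.* Fix $s\in\Sigma_0$. Let $\theta$ be standard normal and $Y_i=\theta+s\xi_i$. The conditional risk $\mathcal R_N(\theta)$ tends to $2s$ for every $\theta$. So there are $\eta_N\to0$ for which

$$G_N:=\{\mathcal R_N(\theta)\le2s+\eta_N,\ T\le N^2\}$$

has probability tending to one. On $\{T>N^2\}$, redefine $(T,\hat\mu):=(N^2,0)$. This changes nothing on $G_N$ or, for large $N$, on $\{T\le2sN\}$.

The posterior of $\theta$ at time $T$ is normal with mean $m_T:=S_T/(T+s^2)$ and variance $s^2/(T+s^2)$. Put $U:=\sqrt N(\hat\mu-m_T)$ and $V:=(T+s^2)/N$. Then $\sqrt N(\hat\mu-\theta)=U-sZ/\sqrt V$, where $Z$ is standard normal and independent of $(U,V)$. Thus

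$$\mathbb E\big[(U-sZ/\sqrt V)^2+V;\,G_N\big]\le2s+o(1).$$

Hence $V$ and $U-sZ/\sqrt V$ are tight. By symmetry $U+sZ/\sqrt V$ is tight too, and therefore so are $U$ and $1/V$. By Fatou's lemma, every subsequential weak limit satisfies $\mathbb E[U^2+s^2/V+V]\le2s$. This forces $U=0$ and $V=s$.

So $U\to0$ and $T/N\to s$ in probability. By Donsker's theorem, $\sqrt N(m_T-\bar Y_{\lfloor sN\rfloor})\to0$ in probability as well. Define

$$\Psi_N:=\begin{cases}1\wedge\sqrt N\,|\hat\mu-\bar Y_{\lfloor sN\rfloor}|,&T\le2sN,\\1,&\text{otherwise.}\end{cases}$$

We have shown that $\mathbb E_\theta[\Psi_N]\to0$ in $L^1$ of the prior. A diagonal argument gives a set $\mathcal N$ along which this convergence holds for almost every $\theta$, simultaneously for all $s\in\Sigma_0$. Let $\mu$ be one such $\theta$.

The variable $\Psi_N$ depends on the data only through the first $\lfloor2sN\rfloor$ observations. By the Cauchy–Schwarz inequality, its expectation under the perturbed law is at most

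$$(\mathbb E_\mu[\Psi_N])^{1/2}\exp\Big(\sum_id_{N,i}^2/(2s^2)\Big),$$

which tends to zero along $\mathcal N$. Under that law, $\sqrt N(\hat\mu-\mu)\mathbb I\{T\le2sN\}$ therefore has the same limit as $\sqrt N(\bar Y_{\lfloor sN\rfloor}-\mu)$. This limit is normal with mean $h$, and Fatou's lemma completes the proof. □

### 4.2 An Ergodic Counterexample

**Theorem 2** Let $\inf\Sigma=0$ and $\sigma\in\Sigma$. For every procedure that is normal efficient on $\Sigma$, there is a process in $\mathcal S(\{\sigma\})$ with $\limsup_N\mathcal R_N=\infty$. It can be chosen so that

(i) it is a function of a stationary, aperiodic, positive Harris recurrent Markov chain;

(ii) $\gamma(h)=0$ for $h\ne0$, and $\mathbb E[e^{tZ_n}]\le e^{\sigma^2t^2}$ for all $n$ and $t$; and

(iii) the error in (SA) is $O(\log n)$, so that (SA) holds for every $\lambda<1/2$.

*Proof.* Choose $s_j\in\Sigma$ with $s_j\le4^{-j}\sigma$ for $j\ge1$, and take $\mu$ and $\mathcal N$ from Lemma 3. Consider the *quiet model*

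$$Y_i=\mu+s_j\xi_i+\zeta/\sqrt b,\qquad1\le i\le b:=\lceil4s_jN\rceil,$$

where $\zeta$ is centered normal with variance $\sigma^2-s_j^2$. Given $\zeta$, Lemma 3 applies with $h=\zeta/\sqrt{4s_j}$. By Fatou's lemma, there is $N_j\ge j$ such that, in this model with $N=N_j$,

$$\mathbb E\big[N_j(\hat\mu-\mu)^2;\,T\le2s_jN_j\big]\ge\sigma^2/(8s_j).$$

Let $b_j$ be the corresponding value of $b$, and let $R_j:=\lceil\exp(b_j^2)\rceil$. Set $b_0=R_0=1$ and $s_0=\sigma$.

*Construction.* Partition $\mathbb Z$ into cycles by a stationary renewal process. A cycle has type $j\ge0$ with probability $q_j$ proportional to $2^{-j}/(R_jb_j)$, and it then consists of $R_j$ blocks of length $b_j$. The mean cycle length is finite, and $q_j\le2^{-j}/R_j$. Time 1 lies in a cycle of type $j$ with probability $2^{-j-1}$, at a uniform position.

Independently for each block in a cycle of type $j$, let $v$ equal $s_j$ or $(2\sigma^2-s_j^2)^{1/2}$ with equal probabilities. On that block, put

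$$Y_i:=\mu+\sigma\bar\xi+v(\xi_i-\bar\xi),$$

where $\bar\xi$ is the block average of the $\xi_i$.

*Properties.* The cycle type, the position in the cycle and the values of the current block form a Markov chain. It regenerates between cycles, and cycles of length one are possible. This gives (i).

Let $P$ be the projection onto constant vectors. Given $v$, a block is Gaussian with covariance $\sigma^2P+v^2(\mathbf I-P)$, where $\mathbf I$ is the identity. This matrix is at most $2\sigma^2\mathbf I$ and averages to $\sigma^2\mathbf I$, which gives (ii).

For (iii), choose $B$ with $B(n)=\sum_{i=1}^n\xi_i$. The differences $Y_i-\mu-\sigma\xi_i=(v-\sigma)(\xi_i-\bar\xi)$ sum to zero over each block. Type $j$ occurs among the first $R_j$ cycles after the initial one with probability at most $2^{-j}$. By the Borel–Cantelli lemma, the block containing $n$ therefore has length $O(\sqrt{\log n})$ almost surely. Since $\max_{1\le i\le2n}|\xi_i|=O(\sqrt{\log n})$ almost surely, (iii) follows.

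*Risk.* With probability at least $2^{-j-3}$, the first $\lfloor2s_jN_j\rfloor$ observations lie in a single block of type $j$ with $v=s_j$. Such a block has covariance $s_j^2\mathbf I+(\sigma^2-s_j^2)P$, so these observations follow the quiet model. Hence

$$\mathcal R_{N_j}\ge2^{-j-3}\sigma^2/(8s_j)\ge2^{j-6}\sigma.\qquad\square$$

By (i), this process is strongly mixing. The prescribed mixing rate in Theorem 1(ii) therefore cannot be replaced by strong mixing alone.

## 5 OPTIMALITY UNDER SECOND-ORDER STATIONARITY

Theorem 2 exploits early stopping. Without strict stationarity there is a second obstruction, which persists when $\sigma$ is known almost exactly. The partial sums can spike at the very time selected by the variance estimate.

### 5.1 The Prior Information That Is Needed

Define the Rademacher–Menshov constant

$$M(\Sigma):=\sup\ \mathbb E\Big[\max_{s\in F}\big(X(s)/s\big)^2\Big],\tag{4}$$

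where the supremum is over finite sets $F\subseteq\Sigma$ and processes $X$ with $\mathbb E[X(s)X(t)]=s\wedge t$ on $F$.

An equivalent form is useful. In $L^2(0,\infty)$, let $e_s:=s^{-1}\mathbb I_{(0,s]}$. Call a random element $g$ of a fixed finite-dimensional subspace *admissible* if $\mathbb E[\langle g,f\rangle^2]\le\|f\|^2$ for all $f$. Write $M_F(g):=\mathbb E[\max_{s\in F}\langle g,e_s\rangle^2]$. Then $M(\Sigma)$ is the supremum of $M_F(g)$ over finite $F\subseteq\Sigma$ and admissible $g$.

To see this, given $X$, let $g$ be the derivative of its linear interpolation with $X(0)=0$. Conversely, given $g$, add an independent centered Gaussian vector to $(\int_0^sg)_{s\in F}$ so that the second moments become $s\wedge t$. By Jensen's inequality, this does not decrease the expected maximum.

We also use the orthonormal functions $\phi_i:=\sqrt N\,\mathbb I_{((i-1)/N,\,i/N]}$.

**Theorem 3** A risk-efficient procedure on $\mathcal W(\Sigma)$ exists if and only if $M(\Sigma)<\infty$. If $M(\Sigma)=\infty$ and $\sigma\in\Sigma$, then every procedure that is normal efficient on $\Sigma$ has $\limsup_N\mathcal R_N=\infty$ on some white noise in $\mathcal W(\{\sigma\})$ that satisfies (SA) with $\lambda=1/2$.

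*Proof of sufficiency.* Since $M(\Sigma)\ge1/s$ for each $s\in\Sigma$, we have $a:=\inf\Sigma>0$. Let $F_N$ consist of the first $\lceil\sqrt N\rceil$ terms of a sequence dense in $\Sigma$. Let $\hat s$ be a point of $F_N$ nearest to $\hat\sigma$, and set $T:=\lceil N\hat s\rceil$. The first two conditions of Lemma 1 hold. Moreover,

$$\sqrt{L_N}\le\frac{|X_N(\hat s)|}{\hat s}+\frac{|Y_T-\mu|}{a\sqrt N}.$$

The last term has second moment at most $|F_N|\gamma(0)/(a^2N)\to0$. So it suffices to prove (3) with $L_N$ replaced by $\max_{s\in F_N}(X_N(s)/s)^2$.

Fix $\eta>0$. Choose a finite $F^0\subseteq\Sigma$ and an admissible $g^0$ with $M_{F^0}(g^0)\ge M(\Sigma)-\eta$. Let $\Pi$ be the orthogonal projection onto the span of $\{e_s:s\in F^0\}$. Replacing $g^0$ by $\Pi g^0$, we may assume $g^0=\Pi g^0$.

Given any admissible $g$, toss an independent fair coin to let $g^1$ be either $\sqrt2\,g^0$ or $\sqrt2\,(g-\Pi g)$. Then

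$$\mathbb E[\langle g^1,f\rangle^2]\le\|\Pi f\|^2+\|f-\Pi f\|^2=\|f\|^2,$$

so $g^1$ is admissible. Also $M_F(g^1)=M_F(g^0)+M_F(g-\Pi g)$. Consequently,

$$M_F(g-\Pi g)\le\eta\quad\text{for every finite }F\text{ with }F^0\subseteq F\subseteq\Sigma.\tag{5}$$

Take $F=F_N\cup F^0$ and $g_N:=\sum_{i\le\lceil N\max F\rceil}(Y_i-\mu)\phi_i$. Then $\langle g_N,e_s\rangle=X_N(s)/s$ on $F$. By (1), $g_N/\sqrt\Gamma$ is admissible, so (5) gives $M_F(g_N-\Pi g_N)\le\Gamma\eta$. The remaining part satisfies

$$\max_{s\in F}\langle\Pi g_N,e_s\rangle^2\le\|\Pi g_N\|^2/a\le C\sum_{s\in F^0}X_N(s)^2,$$

with $C$ depending only on $F^0$ and $a$. The right side is uniformly integrable. The limit superior in question is thus at most $2\Gamma\eta$, and $\eta$ is arbitrary.

*Proof of necessity.* For each $j\ge1$, choose an admissible $g_j$ and a random $s_j^*$ taking finitely many values in $\Sigma$ such that

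$$\mathbb E[\langle g_j,e_{s_j^*}\rangle^2]\ge4^j.\tag{6}$$

Apply Lemma 3 to the countable set of all these values. Let $\kappa_j$ be the largest of $\sigma$ and the values of $s_j^*$. With an independent random sign $\varepsilon$, define

$$V_i:=s_j^*\xi_i+\kappa_j\varepsilon\langle g_j,\phi_i\rangle,\qquad1\le i\le\lceil2\kappa_jN\rceil.$$

Given $(g_j,s_j^*,\varepsilon)$, the drift has sum of squares at most $\kappa_j^2\|g_j\|^2$. So Lemma 3 applies to $Y_i=\mu+V_i$ with $h=\kappa_j\varepsilon\langle g_j,e_{s_j^*}\rangle$. By Fatou's lemma, there is $N_j\ge j$ such that, with $N=N_j$,

$$\mathbb E\big[N_j(\hat\mu-\mu)^2;\,T\le2\kappa_jN_j\big]\ge\kappa_j^24^j/2.$$

The vector $V$ is centered and $\operatorname{cov}(V)\le2\kappa_j^2\mathbf I$. We now *whiten* it. Let $W^{(j)}$ equal $V$ with probability $p_j:=\sigma^2/(2\kappa_j^2)\le1/2$. Otherwise let it be centered Gaussian with covariance

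$$\big(\sigma^2\mathbf I-p_j\operatorname{cov}(V)\big)/(1-p_j),$$

which lies between $0$ and $2\sigma^2\mathbf I$. Then $\operatorname{cov}(W^{(j)})=\sigma^2\mathbf I$.

Finally, draw $j$ with probability $2^{-j}$. Let the observations from time 1 onward begin with $\mu+W^{(j)}$, and let all other $Y_i$ be independent normal variables with mean $\mu$ and variance $\sigma^2$. This process is white noise. It differs from an iid normal sequence in finitely many terms, so (SA) holds with error $O(1)$. Its risk satisfies

$$\mathcal R_{N_j}\ge2^{-j}p_j\kappa_j^24^j/2=2^{j-2}\sigma^2.\qquad\square$$

The theory of orthogonal series makes this criterion explicit. Let $0=t_0<t_1<\cdots$ be bounded, and put $w_n:=\sqrt{t_n-t_{n-1}}$. The following statements are known to be equivalent.

(a) $\mathbb E[\sup_l(\sum_{n\le l}w_n\varphi_n)^2]$ is bounded over all orthonormal sequences $(\varphi_n)$.

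(b) $\sum_nw_n\varphi_n$ converges almost surely for every orthonormal sequence.

(c) Some probability measure $\nu$ on $\{t_n\}$ satisfies $\sup_n\int_0^1\nu([t_n-x^2,t_n+x^2])^{-1/2}\,dx<\infty$.

The equivalence of (b) and (c) is due to Paszkiewicz (2010); see also Bednorz (2013). That of (a) and (b) is due to Tandori. When $w_n$ is eventually nonincreasing, the theorems of Rademacher–Menshov and Tandori reduce all three to $\sum_nw_n^2\log^2n<\infty$ (Kashin and Saakyan 1989).

For $\Sigma=\{1/t_n:n\ge1\}$, the time inversion $t\mapsto tX(1/t)$ identifies $M(\Sigma)$ with the supremum in (a). So a risk-efficient procedure on $\mathcal W(\Sigma)$ exists exactly when (c) holds. For example, one exists for $\Sigma=\{1+(\log n)^{-p}:n\ge2\}$ with $p>0$ if and only if $p>2$.

### 5.2 The Moment Condition That Is Needed

**Theorem 4** Let $\inf\Sigma>0$.

(i) The two-stage rule $T=\lceil N\max(\hat\sigma,\inf\Sigma)\rceil$ is risk efficient on $\mathcal W_r(\Sigma)$ for every $r>2$.

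(ii) If $\Sigma$ contains a nondegenerate interval, then $M(\Sigma)=\infty$, and the white noise in Theorem 3 can be chosen in $\mathcal W_2(\Sigma)$. Hence no procedure is risk efficient on $\mathcal W_r(\Sigma)$ when $r\le2$.

The chaining and spike constructions below are standard tools for studying sample boundedness under increment conditions; see Talagrand (1990).

*Proof of (i).* Only (3) needs checking. For $b=2^l$, let $D_b:=b^{-1/2}\max_{n\le b}|S_n-n\mu|$. Binary expansion of $n$ gives

$$D_b\le\sum_{i=0}^lD_{b,i},\qquad D_{b,i}:=2^{-i/2}\max_{1\le h\le2^i}|Z_{hb2^{-i},\,b2^{-i}}|.$$

Truncating at level $2^{i/4}$, we obtain

$$\mathbb E[D_{b,i}^2]\le2^{-i/2}+\sup_{n\ge u}\mathbb E\big[Z_{n,u}^2;\,|Z_{n,u}|>2^{i/4}\big]\le C(1+i)^{-r}.$$

For fixed $i$, the variables $D_{b,i}^2$ are uniformly integrable over $b$. Since $\sum_i(1+i)^{-r/2}<\infty$, Minkowski's inequality and dominated convergence give $\sup_b\mathbb E[D_b^2;E_N]\to0$. Finally, with $a=\inf\Sigma$,

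$$L_N\le\sum_{b=2^l\ge aN}(4N/b)D_b^2,$$

and the weights sum to at most $8/a$.

*Proof of (ii).* Fix $J\ge1$. Let $\tau$ be uniform on the midpoints of the dyadic subintervals of $[0,1]$ of length $2^{-J-1}$. For $1\le i\le J$, let $\Lambda_i$ be the tent function of height $1/2$ supported on the dyadic interval of length $2^{-i}$ containing $\tau$. Define

$$G:=\sum_{i=1}^J\frac{\Lambda_i}{i+1},\qquad\text{so that}\qquad\mathbb E[G(\tau)]=\frac14\sum_{i=1}^J\frac1{i+1}\to\infty\quad\text{as }J\to\infty.\tag{7}$$

The derivative $\Lambda_i'$ is $2^{i/2}$ times a uniformly chosen normalized Haar function of level $i$. By Bessel's inequality, $\sum_i\mathbb E[\langle\Lambda_i',f\rangle^2]\le\|f\|^2$. Since $\sum_{i\ge1}(i+1)^{-2}<1$, the Cauchy–Schwarz inequality shows that $G'$ is admissible.

We claim that $Q:=|G(t+h)-G(t)|/\sqrt h$ satisfies

$$\mathbb E[Q^2\log^2(e+Q)]\le C\quad\text{uniformly in }J,\ t\text{ and }h>0.\tag{8}$$

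As $G$ vanishes outside $(0,1)$, we may take $h=2^{-l}$ with real $l\ge0$. Put $p:=2+1/(1+l)$. The increment of $\Lambda_i$ is at most $2^{i-l}\wedge1$ in absolute value, and it is nonzero with probability at most $2^{1-i}$. Using $l(1/2-1/p)\le1/4$, we get

$$\|Q\|_p\le2^{l/2}\sum_i\frac{(2^{i-l}\wedge1)\,2^{(1-i)/p}}{i+1}\le2\sum_i\frac{2^{-|i-l|/3}}{i+1}\le\frac C{1+l}.$$

The inequality $\log y\le y^\theta/\theta$ with $\theta=(p-2)/2$ gives $\log^2(e+Q)\le4(1+l)^2(e+Q^{p-2})$. These two bounds imply (8).

Now let $[u_0,u_0+w]\subseteq\Sigma$ with $w>0$, and set

$$s^*:=u_0+w\tau,\qquad g(t):=w^{-1/2}G'\big((t-u_0)/w\big).$$

Then $g$ is admissible and $\langle g,e_{s^*}\rangle=\sqrt w\,G(\tau)/s^*$. By (7), large values of $J$ give (6), so $M(\Sigma)=\infty$.

Use these pairs in the proof of Theorem 3, where now $\kappa_j\le\kappa:=\max(\sigma,u_0+w)$. In each component of the resulting mixture, $Z_{n,u}$ is the sum of two terms. One is conditionally centered normal with variance at most $2\kappa^2$. The other is zero or is bounded by $\kappa Q$ for some $t$ and $h$. By (8), the process belongs to $\mathcal W_2(\Sigma)$. □

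To appreciate (ii), take $\Sigma=[1,1+\eta]$. The fixed sample size $N$ has limiting risk ratio at most $1+\eta^2/2$ on all of $\mathcal W(\Sigma)$. Any procedure that removes this small excess for normal data has an unbounded risk ratio on some other process in the class.

### 5.3 Why the Confirmation Step Is There

The same spikes show that the ordinary two-stage rule cannot replace the confirmed rule in Theorem 1(i).

**Proposition 1** The rule $T=\lceil N\max(\hat\sigma,1)\rceil$, returning $\bar Y_T$, has $\limsup_N\mathcal R_N=\infty$ on some white noise in $\mathcal S(\{1\})$, not necessarily ergodic.

*Proof.* With $G$ and $\tau$ as in (7) and an independent sign $\varepsilon$, let

$$V_i:=|\tau-i/N|\,\xi_i+\varepsilon\sqrt N\big(G(i/N)-G((i-1)/N)\big),\qquad-3N<i\le N.$$

Since $\operatorname{cov}(V)\le17\,\mathbf I$, whitening gives a block with covariance $\mathbf I$ that equals $V$ with probability $1/17$. Concatenate iid blocks with a uniform random phase to obtain a strictly stationary white noise with $\mu=0$.

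The block sums are iid with finite exponential moments, so their partial sums admit a Brownian approximation with error $O(\log n)$ (Komlós, Major, and Tusnády 1976). Fluctuations within blocks are $O(\sqrt{\log n})$. Thus (SA) holds with $\sigma=1$ for every $\lambda<1/2$.

With probability $1/34$, time 1 falls in a copy of $V$ at index $\lceil xN\rceil$, where $x$ is uniform on $(-3,-1)$. Fix $J$, condition on $(x,\tau,\varepsilon)$, and let $N\to\infty$. Both $\hat\sigma$ and $T/N$ tend in probability to $\tau-x\in(1,4)$, so the run ends at the spike. Consequently $\sqrt N\,\bar Y_T$ is asymptotically normal with mean $\varepsilon G(\tau)/(\tau-x)$. Fatou's lemma gives $\liminf_N\mathcal R_N\ge\mathbb E[G(\tau)^2]/544$ along this sequence of processes.

By (7), we can choose $J_j$ and $N_j\ge j$ for which the risk at $N_j$ is at least $4^j$. Mix the corresponding processes with weights $2^{-j}$. □

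## 6 SUMMARY AND CONCLUDING REMARKS

Under (SA), A.1 and A.2, risk efficiency can fail in two ways. Rare stretches of output can imitate a process with a much smaller TAVC, and a known lower bound on $\sigma$ prevents this. Rare paths can also spike at the run length suggested by their own apparent variance. Under strict stationarity, the confirmed two-stage rule controls such spikes at no first-order cost. Under second-order stationarity, Theorems 3 and 4 give the exact prior information, or the exact logarithmic moment, needed to control them.

Our results are first order and pointwise in the process. We have not tuned $k$, $m$ or $\delta$ for finite samples. Lemma 2 uses the additivity of partial sums, so an extension to quantiles would need a separate argument.
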